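\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]

\title{\LARGE\bf Minimum Transmission Power for Stable Remote Estimation with Finite Packets over a Hidden Gilbert-Elliott Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor reports a $d$-dimensional Gaussian autoregressive process to a remote estimator over a Gilbert-Elliott channel whose transition probabilities lie in $(0,1)$. In each slot it either stays silent or spends one unit of energy on a packet carrying one of $M\ge2$ symbols. It learns the channel state only from error-free acknowledgments of its own attempts, and the estimator cannot tell a lost packet from silence. We ask how much average power is needed to keep the $\eta$-th moment of the estimation error bounded, when the scheduler, encoder and estimator are designed jointly. We answer this for every source, except in the boundary case where our stability criterion holds with equality. Whether any policy is stable is decided by comparing the eigenvalues of the source with a Gallager-type exponent of a renewal channel. When the comparison is strictly favorable, the minimum power is the least power at which the Shannon rate of that channel exceeds the sum of the logarithms of the unstable eigenvalue moduli. In particular, it does not depend on $\eta$. We deduce an explicit test for whether transmitting in every slot attains the critical gain of a scalar source, and the sharp asymptotics of the minimum power for weakly unstable sources.
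\end{abstract}

\begin{IEEEkeywords}
Remote estimation, Gilbert-Elliott channel, average power constraint, data-rate theorem, timing information.
\end{IEEEkeywords}

\section{Introduction}
\subsection{Literature Overview}
A battery-powered sensor that tracks an unstable process over a fading link saves energy by staying silent, while the estimation error grows geometrically between updates. Before optimizing a schedule, a designer needs to know whether the available power can keep the error bounded at all.

Work on transmission scheduling usually lets a packet carry a real number. Threshold schedulers and Kalman-like estimators are jointly optimal for scalar sources over an ideal channel~\cite{LM}, where the tradeoff between error and transmission rate is also known~\cite{CM17}. Markov channels whose state is revealed to the sensor are treated in~\cite{Ren,CM20}. Dutta and Singh~\cite{DS} removed this side information. Their sensor sees the state of a Gilbert-Elliott channel only by attempting a transmission, and their estimator receives the same blank symbol after a loss as after silence. For a linear estimator and a positively correlated channel, they showed that an optimal scheduler has a threshold in the channel belief. They assume $a^2(1-p_{01})<1$, where $a$ is the source gain and $p_{01}$ is the probability of leaving the bad state. Among the problems they list are the joint design of scheduler and estimator, and estimation under an average power constraint. The former is studied in~\cite{DSB}, again with real-valued packets and a price per attempt. With such packets one delivery removes all of the error, so that under the above assumption any positive power keeps the mean-square error bounded. A positive minimum power appears once packets are finite.

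Finite packets are the subject of data-rate theorems~\cite{NE}. These have been extended to i.i.d.\ rates~\cite{MFDN}, to Gilbert-Elliott losses by You and Xie~\cite{YX}, and to Markov rates~\cite{MCF}, with exact conditions for scalar systems. In these models the channel is used in every slot. There is no power constraint, silence is not a symbol, and the sensor always learns the previous channel state. Pearson, Hespanha and Liberzon~\cite{PHL} do allow a free silent symbol, and find the cost per symbol needed for stabilization, but over an error-free channel. The information in triggering times under bounded delay is quantified in~\cite{KTCF}.

For noisy channels, Sahai and Mitter~\cite{SM} reduce moment stability to anytime capacity, an operational quantity that must then be determined for each channel. Sahai~\cite{Sahai} attains Gallager's exponent with feedback on memoryless channels that have positive zero-error capacity or an error-free side link, and proves a matching converse for output-symmetric channels. Sahai and Xu~\cite{SX} treat packet-erasure channels and Gaussian channels with erasures under average constraints; Part~I of~\cite{SM} also reports an extension to a Gilbert-Elliott model. Feedback under an input cost is studied for burst channels with visible erasures in~\cite{SAL}.

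To our knowledge, none of these results covers the channel of~\cite{DS}. There, one decision controls the energy spent, the information carried by timing, and what the sensor learns about the channel. Moreover, the estimator does not see failed attempts, so the sensor's belief is private and depends on the data being sent.

\subsection{Contributions}
We keep the channel and the information structure of~\cite{DS}, and let a packet carry one of $M\ge2$ symbols. We allow vector sources, any moment $\eta>0$, and either sign of channel correlation.
\begin{enumerate}
\item We determine whether bounded error is possible, and the minimum average power that achieves it, over all causal schedulers, encoders and estimators (Theorem~\ref{thm}). Only the case of equality in the stability criterion is left undecided. The moment $\eta$ enters the criterion but not the value of the minimum power.
\item Both answers are expressed through a single use of a memoryless channel, whose input is the set of slots in which the sensor plans to try and whose output is the time of the next delivery. Finite-dimensional convex problems, obtained by truncating at $n$ slots, approximate them to within $O(\log n/n)$ (Lemma~\ref{lem}).
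\item For scalar sources we decide exactly when silence raises the critical gain above that of~\cite{YX} (Corollary~\ref{cor:always}). For mean-square stability it does so whenever $1-p_{01}\le M^{-3}$. On a fixed channel it does not once $M$ is large.
\item As the entropy $h$ of the source tends to zero, the minimum power is asymptotic to $N^\star h/\log(1/h)$, with an explicit constant $N^\star$ (Corollary~\ref{cor:weak}). In this limit, hiding the state of a positively correlated channel from the sensor multiplies the minimum power by at least $p_{11}/\pi$. Here $p_{11}$ is the probability of remaining in the good state and $\pi$ is the stationary probability of that state.
\end{enumerate}

The proofs borrow several ideas. The converse uses Ar{\i}kan's guessing inequality~\cite{Arikan}, and a memoryless counterpart of Proposition~\ref{prop:conv} appears in~\cite{BL}. Our codes combine Ahlswede's list reduction~\cite{Ahl} with short error-free control messages, as in~\cite{Sahai}. The idea of spending extra resources only while the backlog is large comes from~\cite{SX}. The adaptive quantizer is of the kind used in~\cite{NE}, and the drift argument is Hajek's~\cite{Hajek}. The function $\Theta$ in~\eqref{eq:Theta} is an analogue of Falconer's singular value function~\cite{Falconer}.

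\section{Problem Formulation}
The sensor observes the process
\[
x(t+1)=Ax(t)+w(t),\qquad t=0,1,\ldots,
\]
in $\bR^d$. The initial state is Gaussian with nonsingular covariance, and the $w(t)$ are i.i.d.\ Gaussian and independent of it. List the eigenvalues of $A$, with multiplicity, so that $|\lambda_1|\ge\cdots\ge|\lambda_d|$, and put
\[
h_i:=\log\max\{1,|\lambda_i|\},\qquad h:=h_1+\cdots+h_d .
\]
We call $h$ the entropy of the source.

The channel state $c(t)\in\{0,1\}$ is a Markov chain, independent of the source, with $p_{ij}:=\bP(c(t+1)=j\mid c(t)=i)$. Time is counted from a good slot, so $c(0)=1$. In slot $t\ge1$ the sensor chooses $v(t)\in\{0,1,\ldots,M\}$, where $0$ means silence, and spends the energy $u(t):=1\{v(t)\ne0\}$. The estimator receives
\[
y(t)=c(t)v(t).
\]
A slot with $y(t)\neq0$ is a \emph{delivery}, and we count time $0$ as one. Deliveries are acknowledged without error before the next slot. Thus the sensor knows the past outputs, and has no other information about the channel. The following holds throughout.

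\begin{assumption}\label{as}
$p_{01},p_{11}\in(0,1)$ and $2\le M<\infty$.
\end{assumption}

A \emph{policy} specifies $v(t)$ as a measurable function of $x(0),\ldots,x(t)$, $y^{t-1}$ and $\omega$, and an estimate $\hat x(t)$ as a measurable function of $y^t$ and $\omega$. Here $y^t=(y(1),\ldots,y(t))$, and $\omega$ is a shared random seed independent of the source and channel. Let $e(t):=x(t)-\hat x(t)$ and fix $\eta>0$. A policy is \emph{stable} if $\sup_t\bE\|e(t)\|^\eta<\infty$. We wish to find
\begin{equation}\label{eq:problem}
P^\star:=\inf_{\text{stable policies}}\ \limsup_{n\to\infty}\frac1n\sum_{t=1}^n\bE\,u(t),
\end{equation}
where $P^\star=\infty$ if no policy is stable.

\emph{Notation}: $\bN=\{1,2,\ldots\}$, and logarithms are natural. Entropy and mutual information are written $H$ and $I$. The positive part $(\cdot)^+$ acts coordinatewise, $\mathbf 1$ is the all-ones vector, and $\mathbf 1_i$ is the $i$-th unit vector. The constant $C$ may change from line to line. We often use that an $\bN$-valued variable $X$ has $H(X)\le1+\log\bE X$.

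\section{Renewal Formulation}
The channel is good at every delivery, so deliveries cut time into \emph{cycles}, each of which starts from the same channel state. Within a cycle all outputs before the last are zero. Hence, for a given source path and seed, the attempts that the sensor will make in a cycle are determined when the cycle begins. We treat this plan as a channel input.

\subsection{Timetables}
\begin{definition}[Timetable]
A timetable is a set $S\subseteq\bN$ with finite complement. Its delivery time and its number of attempts are
\[
T_S:=\min\{t\in S:c(t)=1\},\qquad N_S:=|S\cap[1,T_S]|,
\]
and $W(t\mid S):=\bP(T_S=t)$. We write $\cQ_n$ for the set of probability laws on the $2^n$ timetables that contain every $t>n$, and $\cQ:=\bigcup_n\cQ_n$.
\end{definition}

Let $\cT(b):=bp_{11}+(1-b)p_{01}$ be the belief update of~\cite{DS}. If $S=\{s_1<s_2<\cdots\}$, then
\begin{equation}\label{eq:W}
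W(s_k\mid S)=b_k\prod_{j<k}(1-b_j),\qquad b_1=\cT^{s_1}(1),\quad b_j=\cT^{s_j-s_{j-1}}(0)\ \ (j\ge2).
\end{equation}
For $Q\in\cQ$, draw $S\sim Q$ independently of the channel and write $T=T_S$. Put $I(Q):=I(S;T)$, $\bar T(Q):=\bE T$ and $\bar N(Q):=\bE N_S$. The rate and the power of $Q$, and the least power for rate $h$, are
\begin{equation}\label{eq:RP}
R(Q):=\frac{I(Q)+\log M}{\bar T(Q)},\qquad \Pi(Q):=\frac{\bar N(Q)}{\bar T(Q)},\qquad
\Pi^\star(h):=\inf\{\Pi(Q):Q\in\cQ,\ R(Q)>h\}.
\end{equation}
For $\rho>0$ we always write $\alpha:=1/(1+\rho)$, and we define
\begin{gather}
f_Q(t):=\sum_SQ(S)W(t\mid S)^\alpha,\qquad
G(Q,\rho,\theta):=M^{-\rho}\sum_{t\ge1}e^{\theta t}f_Q(t)^{1+\rho},\notag\\
\cE(\rho):=\sup\{\theta\ge0: G(Q,\rho,\theta)<1\text{ for some }Q\in\cQ\}.\label{eq:E}
\end{gather}

The timetable $\bN$ tries in every slot, and we call its cycles \emph{plain}. Let $\theta_\infty:=-\log p_{00}$. For $\theta<\theta_\infty$,
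\[
\mu(\theta):=\bE e^{\theta T_\bN}=p_{11}e^\theta+\frac{p_{10}p_{01}e^{2\theta}}{1-p_{00}e^\theta}.
\]
Let $\cE_1(\rho)\in(0,\theta_\infty)$ be the root of $\mu(\theta)=M^\rho$. It is the value of~\eqref{eq:E} when only plain cycles are allowed, so $\cE(\rho)\ge\cE_1(\rho)$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem}
The following properties hold.
\renewcommand{\labelenumi}{P\arabic{enumi})}
\begin{enumerate}
\item $G$ increases with $\theta$ and is infinite for $\theta\ge\theta_\infty$. Hence $\cE(\rho)\le\theta_\infty$. For $Q\in\cQ_n$ and $\theta<\theta_\infty$, it is finite, continuous in $(Q,\theta)$, and convex in $Q$.
\item For $Q_0,Q_1\in\cQ_n$ and $\xi\in[0,1]$, some $Q\in\cQ_n$ satisfies
\[
R(Q)\ge\xi R(Q_0)+(1-\xi)R(Q_1),\qquad \Pi(Q)=\xi\Pi(Q_0)+(1-\xi)\Pi(Q_1).
\]
\item If $G(Q,\rho,\theta)<1$, then $R(Q)>\theta/\rho$.
\item Let $g_n(Q):=\sum_SQ(S)\bP(T_S>n)^\alpha$. If $Q\in\cQ_n$ and $t>n$, then $f_Q(t)^{1+\rho}\le g_n(Q)^{1+\rho}p_{00}^{\,t-n-2}$.
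\item For fixed $\rho$, replacing $\cQ$ by $\cQ_n$ changes $\cE(\rho)$ by $O(\log n/n)$. The same is true of $\Pi^\star(h)$, for any fixed $h$ at which it is finite.
\end{enumerate}
\end{lemma}

Since $I(Q)$ is concave, the conditions $R(Q)>h$, $\Pi(Q)\le P$ and $G(Q,\rho,\theta)<1$ each define a convex subset of $\cQ_n$. The truncated quantities in P5 can therefore be found by bisection over convex feasibility problems.

\subsection{Codes and Protocols}
We first show that no use of feedback improves on $\cE(\rho)$. A \emph{code of length $n$} consists of a finite set of messages $m$, a prior $\mathsf p$ on them, and maps $v(t)=v_t(m,y^{t-1})$ for $t\le n$. Let
\[
\Gamma_n:=\inf_{\text{codes}}\ \sum_{y^n}\Bigl(\sum_m\mathsf p(m)\bP(y^n\mid m)^\alpha\Bigr)^{1+\rho},\qquad\Gamma_0=1 .
\]

\begin{proposition}\label{prop:conv}
For every $\theta>\cE(\rho)$ there is $c_0>0$ such that $\Gamma_n\ge c_0e^{-\theta n}$ for all $n$.
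\end{proposition}
\begin{IEEEproof}
Case i) $\theta\ge\theta_\infty$: Under every message the all-zero output has probability at least $p_{10}p_{00}^{n-1}$. This term alone gives the bound.

Case ii) $\theta<\theta_\infty$: Put $c_0^{-1}:=\sum_{k\ge1}e^{\theta k}p_{00}^{k-2}\in[1,\infty)$. We use induction on $n$, the case $n=0$ being clear. Given a code of length $n$, let
\[
S_m:=\{t\le n:v_t(m,0,\ldots,0)\ne0\}\cup\{t>n\},
\]
and let $Q\in\cQ_n$ be the law of $S_m$ under $\mathsf p$.

Consider the outputs whose first nonzero entry is the symbol $j$ in slot $t$. Since $c(t)=1$, the Markov property gives
\[
\bP(y^n\mid m)=W(t\mid S_m)\,1\{v_t(m,0,\ldots,0)=j\}\,\bP'\bigl(y(t+1),\ldots,y(n)\mid m\bigr),
\]
where $\bP'$ is the output law of a code of length $n-t$. Let $f(t,j)$ be the total mass of the weights $\mathsf p(m)W(t\mid S_m)^\alpha1\{v_t(m,0,\ldots,0)=j\}$. Normalizing these weights to a prior shows that such outputs contribute at least $f(t,j)^{1+\rho}\Gamma_{n-t}$. Since $\sum_jf(t,j)=f_Q(t)$, convexity gives $\sum_jf(t,j)^{1+\rho}\ge M^{-\rho}f_Q(t)^{1+\rho}$.

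The all-zero output contributes $g_n(Q)^{1+\rho}$. By P4 and the choice of $c_0$, this is at least $c_0\sum_{t>n}e^{\theta(t-n)}f_Q(t)^{1+\rho}$. Adding the contributions and using the induction hypothesis, the total is at least $c_0e^{-\theta n}G(Q,\rho,\theta)$. Finally, $G(Q,\rho,\theta)\ge1$ because $\theta>\cE(\rho)$.
\end{IEEEproof}

We next build codes of variable length that never make an error.

\begin{definition}[Protocol]
A protocol for $K$ messages starts just after a delivery and runs for a bounded number of cycles, with timetables from a finite set. The timetable and the symbol of each cycle are functions of the message and of the earlier outputs. The outputs must determine both when the protocol ends and which message was sent. Its duration is $\tau$, its number of attempts is $\nu$, and $\bE_m$ denotes expectation under message $m$.
\end{definition}

Every protocol has $\bE_me^{\theta\tau}<\infty$ for $\theta<\theta_\infty$, because each of its cycles does. Since $M\ge2$, a plain cycle can carry one bit, and its length does not depend on that bit.

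\begin{proposition}\label{prop:prot}
\renewcommand{\labelenumi}{\alph{enumi})}
\begin{enumerate}
\item Let $0\le\theta<\cE(\rho)$. There is $C\ge1$ such that, for every $K$, some protocol for $K$ messages has $\max_m\bE_me^{\theta\tau}\le CK^\rho$.
\item Let $Q\in\cQ$ satisfy $R(Q)>h'>0$ and $\Pi(Q)<P$. There are protocols for $K$ messages such that $\max_m\bE_m\tau\le(\log K)/h'$ for all large $K$, and $\max_m\bE_m[\nu-P\tau]\to-\infty$ as $K\to\infty$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
For a), choose $Q$ with $G(Q,\rho,\theta)<1$. In both parts we may assume, by continuity, that $Q$ has rational weights. Let $k$ be the size of its support, and let $n\ge3$ be a large common denominator. Let $\mathcal C$ be the set of sequences $\mathbf S=(S_1,\ldots,S_n)$ with empirical law $Q$, and put $K_0:=|\mathcal C|M^n$. The product law $Q^n$ is constant on $\mathcal C$, and $Q^n(\mathcal C)\ge(n+1)^{-k}$~\cite[Thm.~11.1.4]{CT}.

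The protocol runs in stages. Before a stage, the current message lies in $\{1,\ldots,L\}$, where $L$ is known to both sides. Initially $L=K$. If $L<K_0$, the message is sent in $\lceil\log_2K_0\rceil$ plain cycles and the protocol ends. Otherwise a fixed injection represents the message by a sequence $\mathbf S\in\mathcal C$, a string of $n$ symbols, and a remainder in $\{1,\ldots,\lceil L/K_0\rceil\}$. The stage is then as follows.
\begin{itemize}
\item The sensor delivers the $n$ symbols, using the timetables $S_1,\ldots,S_n$. Both sides see the cycle lengths $T_1,\ldots,T_n$.
\item Both sides sort the sequences $\mathbf S'\in\mathcal C$ by decreasing likelihood $\prod_iW(T_i\mid S_i')$, breaking ties in a fixed way. Let $g$ be the rank of $\mathbf S$. The sensor sends $\lceil\log_2g\rceil$ in a fixed number $n'=O(\log n)$ of plain cycles.
\item The pair consisting of $g$ and the remainder becomes the new message. It lies in a known set of size $L':=2^{\lceil\log_2g\rceil}\lceil L/K_0\rceil$.
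\end{itemize}
We have
\begin{equation}\label{eq:shrink}
L/K_0\le L'\le4gL/K_0\le4L/M^n\le L/2 .
\end{equation}
So the number of stages is bounded. The estimator recovers the original message by undoing the stages in reverse order.

Each $\mathbf S'$ of rank at most $g$ is at least as likely as $\mathbf S$. Hence, for any $\beta>0$,
\begin{equation}\label{eq:rank}
g\le\sum_{\mathbf S'\in\mathcal C}\prod_{i}\frac{W(T_i\mid S'_i)^\beta}{W(T_i\mid S_i)^\beta}
\le|\mathcal C|(n+1)^k\prod_{i}\frac{\sum_SQ(S)W(T_i\mid S)^\beta}{W(T_i\mid S_i)^\beta}.
\end{equation}
Let $\Delta$ be the duration of the stage. Expectations for a stage are conditional on the message and the earlier stages, so the $T_i$ are independent with laws $W(\cdot\mid S_i)$. Let $\tau'$ be the total duration of all the stages, without the final plain cycles.

a) Put $G_S:=M^{-\rho}\sum_te^{\theta t}W(t\mid S)^\alpha f_Q(t)^\rho$, so that $\sum_SQ(S)G_S=G(Q,\rho,\theta)$. Use~\eqref{eq:shrink} and~\eqref{eq:rank} with $\beta=\alpha$, noting that $1-\alpha\rho=\alpha$. The inequality of arithmetic and geometric means then gives
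\[
\bE\bigl[e^{\theta\Delta}(L'/L)^\rho\bigr]\le4^\rho(n+1)^{k\rho}\mu(\theta)^{n'}\prod_iG_{S_i}
\le4^\rho(n+1)^{k\rho}\mu(\theta)^{n'}G(Q,\rho,\theta)^n .
\]
Fix $n$ so large that this is at most $1$. Then $L^\rho e^{\theta\cdot(\text{elapsed time})}$ is a supermartingale over the stages. Since $L\ge1$, we get $\bE_me^{\theta\tau'}\le K^\rho$. The final plain cycles contribute the factor $C=\mu(\theta)^{\lceil\log_2K_0\rceil}$.

b) Taking logarithms in~\eqref{eq:shrink} and~\eqref{eq:rank} with $\beta=1$ gives
\[
\bE\log(L/L')\ge n\bigl(I(Q)+\log M\bigr)-O(\log n).
\]
A stage has mean duration $n\bar T(Q)+O(\log n)$, and makes $n\bar N(Q)+O(\log n)$ attempts on average. Pick $h''\in(h',R(Q))$ and $P'\in(\Pi(Q),P)$. Fix $n$ so large that $\bE\log(L/L')\ge h''\bE\Delta$, and that the mean number of attempts is at most $P'\bE\Delta$. Summing over the stages gives $h''\bE_m\tau'\le\log K$, and so
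\[
\bE_m\tau\le\frac{\log K}{h''}+C,\qquad\bE_m[\nu-P\tau]\le C-(P-P')\bE_m\tau' .
\]
By~\eqref{eq:shrink} there are at least $\log K/\log K_0-1$ stages. Both claims follow.
\end{IEEEproof}

\section{Stability and Minimum Power}
For $\rho\in[\eta/d,\eta]$ define
\begin{equation}\label{eq:Theta}
\Theta(\rho):=\rho\max\Bigl\{\sum_{i=1}^d\beta_ih_i:\ 0\le\beta_i\le1,\ \sum_{i=1}^d\beta_i=\eta/\rho\Bigr\}.
\end{equation}
The maximum is attained at $\beta_i=\min\{1,(\eta/\rho-i+1)^+\}$. Thus $\Theta$ is continuous, and $\Theta(\eta/k)=\frac\eta k(h_1+\cdots+h_k)$ for $k=1,\ldots,d$.

\begin{theorem}\label{thm}
Consider problem~\eqref{eq:problem} under Assumption~\ref{as}.
\renewcommand{\labelenumi}{(\Alph{enumi})}
\begin{enumerate}
\item If $\Theta(\rho)>\cE(\rho)$ for some $\rho\in[\eta/d,\eta]$, then no policy is stable.
\item If $\Theta(\rho)<\cE(\rho)$ for all $\rho\in[\eta/d,\eta]$, then stable policies exist, and
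\[
P^\star=\Pi^\star(h).
\]
\end{enumerate}
\end{theorem}

For a scalar source with gain $|a|>1$ and $\eta=2$, the theorem says that $P^\star=\Pi^\star(\log|a|)$ if $a^2<e^{\cE(2)}$, and that $P^\star=\infty$ if $a^2>e^{\cE(2)}$. As $M\to\infty$, both $\cE_1(2)$ and $\cE(2)$ tend to $\theta_\infty$. The criterion then becomes the assumption $a^2(1-p_{01})<1$ of~\cite{DS}.

\begin{IEEEproof}
Step I proves (A), and Step II proves the lower bound in (B). Steps III--V construct and analyze a policy that approaches this bound.

\textbf{Step I:} A stable policy forces $\Theta\le\cE$. We use Ar{\i}kan's inequality~\cite{Arikan}. It states that if $m$ takes $K$ values, which are guessed one by one in an order depending on $y$, then the number $g$ of guesses needed satisfies
\begin{equation}\label{eq:arikan}
\bE g^\rho\ge(1+\log K)^{-\rho}\sum_y\Bigl(\sum_m\bP(m,y)^\alpha\Bigr)^{1+\rho}.
\end{equation}

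We may assume $h>0$. Fix $\rho\in[\eta/d,\eta]$, a maximizer $\beta$ in~\eqref{eq:Theta}, and $\eps\in(0,1)$. Let $k$ be the number of eigenvalues with $|\lambda_i|>1$. Choose a real basis $\xi_1,\ldots,\xi_k$ of the unstable subspace, with $\xi_i$ in the invariant subspace belonging to the eigenvalues of modulus $|\lambda_i|$. The matrix $A$ is invertible on the unstable subspace. Put $D_i:=e^{n(1-\eps)h_i}$ and
\[
\Lambda_n:=\Bigl\{\sum_{i\le k}m_iD_i^{1-\beta_i}A^{-n}\xi_i:\ m_i\in\mathbb Z,\ 0\le m_i<D_i^{\beta_i}\Bigr\}.
\]
Since $D_i\|A^{-n}\xi_i\|\to0$, this set lies in the unit ball for large $n$. Its size $K$ satisfies $K^\rho\ge e^{n(1-\eps)\Theta(\rho)}$ and $\log K=O(n)$. Among the points of $A^n\Lambda_n$ in any ball of radius $r$, the index $m_i$ takes at most
\[
1+\min\{D_i^{\beta_i},\,CrD_i^{\beta_i-1}\}\le1+(Cr)^{\beta_i}
\]
values; here we used $\min\{p,q\}\le p^{1-\beta_i}q^{\beta_i}$. The ball therefore contains at most $C(1+r)^{\eta/\rho}$ points of $A^n\Lambda_n$.

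Run the stable policy from $x(0)=U+m$, where $U$ is uniform on the unit ball, $m$ is uniform on $\Lambda_n$, and both are independent of each other and of everything else. The density of this initial state is at most a constant times the original Gaussian density, uniformly in $n$. Hence $\bE\|e(n)\|^\eta\le C$ still holds. Fix values of $U$, of the noise and of the seed for which the conditional expectation is at most $C$. The policy is now a code of length $n$ with uniform message $m$, and $x(n)$ equals $A^nm$ plus a fixed vector.

Guess the messages in increasing order of the distance from the corresponding $x(n)$ to $\hat x(n)$. Then $g\le C(1+\|e(n)\|)^{\eta/\rho}$, so $\bE g^\rho$ is bounded in $n$. On the other hand, for any $\theta>\cE(\rho)$, inequality~\eqref{eq:arikan} and Proposition~\ref{prop:conv} give
\[
\bE g^\rho\ge(1+\log K)^{-\rho}K^\rho\,\Gamma_n\ge c_0(1+\log K)^{-\rho}e^{n[(1-\eps)\Theta(\rho)-\theta]}.
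\]
Thus $(1-\eps)\Theta(\rho)\le\theta$. Letting $\eps\downarrow0$ and $\theta\downarrow\cE(\rho)$ proves (A).

From now on assume the hypothesis of (B). At $\rho=\eta/d$ it reads $\rho h<\cE(\rho)$. By P1 and P3, some $Q_0\in\cQ$ has $R(Q_0)>h$. In particular, $\Pi^\star(h)$ is finite.

\textbf{Step II:} $P^\star\ge\Pi^\star(h)$. Take a stable policy with average power $P$, and let $\Omega$ consist of the seed and the entire noise sequence. Let $X$ be the component of $x(0)$ in the unstable subspace. Given $(\Omega,y^n)$, the corresponding component of $e(n)$ is a translate of $A^nX$. Its differential entropy is bounded above, since its $\eta$-th moment is bounded. On the unstable subspace $|\det A|=e^h$, and $X$ is a nondegenerate Gaussian vector independent of $\Omega$. It follows that
\begin{equation}\label{eq:info}
I(x(0);y^n\mid\Omega)\ge I(X;y^n\mid\Omega)\ge nh-C .
\end{equation}
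When $h=0$ this bound is trivial.

Change the policy so that it sends the symbol $1$ in every slot after $n$. Let $J\le n$ be the number of cycles that start from a delivery at a time less than $n$. For $j\le J$ let $Y_j$ be the length and the delivered symbol of cycle $j$, and let $Y_j$ be blank for $j>J$. Then $Y_1,\ldots,Y_n$ determine $y^n$, and $Y_1,\ldots,Y_{j-1}$ determine whether $j\le J$.

For $j\le J$, let $S_j$ be the set of slots, counted from the start of cycle $j$, in which the sensor would transmit if all further outputs were zero. It is a function of $(x(0),\Omega,Y_1,\ldots,Y_{j-1})$. Given these variables, the strong Markov property shows that the cycle length has law $W(\cdot\mid S_j)$. Let $Q_j\in\cQ_n$ be the conditional law of $S_j$ given $(\Omega,Y_1,\ldots,Y_{j-1})$, and put $\bar Q_n:=\bE\bigl[\sum_{j=1}^JQ_j\bigr]/\bE J$. A delivered symbol has entropy at most $\log M$. So~\eqref{eq:info}, the chain rule and the concavity of $I(Q)$ give
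\[
nh-C\le\bE\sum_{j=1}^J\bigl(I(Q_j)+\log M\bigr)\le\bE J\,\bigl(I(\bar Q_n)+\log M\bigr).
\]
The $J$ cycles end at the first delivery at or after time $n$, whose mean is at most $n+1+1/p_{01}$. Since $\bar T$ and $\bar N$ are linear,
\[
n\le\bE J\ \bar T(\bar Q_n)\le n+C,\qquad \bE J\ \bar N(\bar Q_n)\le\sum_{t\le n}\bE u(t)+C .
\]
Hence $\liminf_nR(\bar Q_n)\ge h$ and $\limsup_n\Pi(\bar Q_n)\le P$. Apply P2 to $Q_0$ and $\bar Q_n$ with a fixed share $\xi>0$. For large $n$ the resulting rate exceeds $h$, so $\Pi^\star(h)\le\xi+(1-\xi)P$. Let $\xi\downarrow0$.

\textbf{Step III:} Construction of the policy. Fix $P>\Pi^\star(h)$, a law $Q$ with $R(Q)>h$ and $\Pi(Q)<P$, and $h'\in(h,R(Q))$. The policy has four parameters $\eps,K,\gamma,B$, which are chosen in that order.

\emph{Protocols.} We call the protocol of Proposition~\ref{prop:prot}\,b) \emph{economical}. Next, for each $\rho_0\in[\eta/d,\eta]$ pick $\theta_0\in(\Theta(\rho_0),\cE(\rho_0))$. The inequality $\Theta(\rho)<\theta_0\min\{1,\rho/\rho_0\}$ holds for $\rho$ near $\rho_0$. By compactness there are $\eps>0$ and finitely many such pairs $(\rho_0,\theta_0)$ so that every $\rho\in[\eta/d,\eta]$ satisfies
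\begin{equation}\label{eq:cover}
\Theta(\rho)+3\eta\eps\le\theta_0\min\{1,\rho/\rho_0\}
\end{equation}
for one of them. Reduce $\eps$ so that also $h+d\eps<h'$. The \emph{fast protocol for $\rho$} is the protocol of Proposition~\ref{prop:prot}\,a) for the first pair that satisfies~\eqref{eq:cover}. By Jensen's inequality and~\eqref{eq:cover}, it obeys
\begin{equation}\label{eq:fast}
K^{-\rho}\,\bE_me^{(\Theta(\rho)+2\eta\eps)\tau}\le K^{-\rho}(CK^{\rho_0})^{(\Theta(\rho)+2\eta\eps)/\theta_0}\le CK^{-\eta\eps\rho_0/\theta_0}.
\end{equation}
The right side tends to $0$ as $K\to\infty$, uniformly in $\rho$ and $m$.

\emph{Quantizer.} Group the eigenvalues by modulus, and split $\bR^d$ into the corresponding real invariant subspaces, which we call blocks. Let block $j$ have dimension $d_j$, and let $\ell_j$ be $\eps$ plus the common value of $h_i$ on it. Give the block a norm in which $A$ has operator norm at most $e^{\ell_j}$. Norms on $\bR^d$ are equivalent, so we now use the maximum of the block norms. Write $\ell=(\ell_j)_j$ and
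\[
\bar\ell:=h_1+\eps,\qquad\delta:=\eta\eps,\qquad\bar\theta:=\eta\bar\ell+\delta .
\]
Taking $\rho=\eta$ in~\eqref{eq:cover} shows that $\bar\theta<\theta_\infty$. Let $K\ge3^d$ and $r_j:=(\log K)/d_j-\log3\ge0$. By the usual volume bound, the unit ball of block $j$ is covered by $K$ balls of radius $e^{-r_j}$. Fix such a cover, and transfer it to every ball of that block by translation and scaling.

\emph{Priorities.} For a vector $q=(q_j)_j$ of log-radii put
\[
F(q):=\frac1\gamma\log\sum_je^{\gamma q_j},\qquad\kappa_j(q):=e^{\gamma(q_j-F(q))}.
\]
Then $\kappa(q)$ is a probability vector, $F$ is increasing in each coordinate, $F(q+s\mathbf 1)=F(q)+s$, and $F(q)\ge\max_jq_j$. Let $i(q)$ be the first maximizer of $\kappa_j(q)/d_j$, and let $\rho(q)$ be $\eta$ times the maximum. Since $\sum_jd_j=d$, we have $\rho(q)\in[\eta/d,\eta]$.

\emph{Rounds.} Round $k$ starts just after a delivery at time $t_k$. At that time both sides know a center $z_k\in\bR^d$ and a vector $q_k\ge0$. Initially $t_0=0$, $z_0=0$ and $q_0=0$. Write $F_k:=F(q_k)$ and $i:=i(q_k)$.
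\begin{enumerate}
\item The sensor finds the least integer $J_k\ge0$ such that, for every $j$, block $j$ of $x(t_k)-z_k$ has norm at most $e^{q_{k,j}+J_k}$. It sends $J_k$ in unary, using $J_k+1$ plain cycles of total duration $\sigma_k$.
\item Block $i$ of $x(t_k)$ now lies in a ball known to both sides. The sensor sends the index of a ball of the cover that contains it. It uses the economical protocol if $F_k\le B$, and the fast protocol for $\rho(q_k)$ if $F_k>B$. Let $\tau_k$ be the duration of the protocol, and $\Delta_k:=\sigma_k+\tau_k$.
\item Let $z_k'$ be $z_k$ with block $i$ replaced by the center of that smaller ball. Both sides set
\begin{equation}\label{eq:update}
t_{k+1}=t_k+\Delta_k,\qquad z_{k+1}=A^{\Delta_k}z_k',\qquad q_{k+1}=(q_k+J_k\mathbf 1-r_i\mathbf 1_i)^++\Delta_k\ell .
\end{equation}
\end{enumerate}
For $t_k\le t<t_{k+1}$ the estimate is $\hat x(t)=A^{t-t_k}z_k$. Let $\nu_k$ be the number of attempts in round $k$.

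\textbf{Step IV:} Drift over one round. Let $\cF_0$ be trivial. Let $\cF_{k+1}$ be generated by the source path up to $t_k$ and the channel path up to $t_{k+1}$. Round $k$ is $\cF_{k+1}$-measurable, since it uses the source only through $x(t_k)$. For the same reason, and because $t_k$ is a stopping time, the variable
\[
Z_k:=\sum_{s\ge0}e^{-\eps s}\|w(t_k+s)\|
\]
is independent of $\cF_{k+1}$ and has the law of $Z_0$. All its moments are finite.

In block $j$, the noise accumulated over the first $s$ slots of round $k$ has norm at most $e^{s\ell_j}Z_k$. By~\eqref{eq:update}, $q_{k+1,j}\ge\Delta_k\ell_j$. So block $j$ of $x(t_{k+1})-z_{k+1}$ has norm at most $e^{q_{k+1,j}}(1+Z_k)$, and $J_{k+1}\le1+\log(1+Z_k)$. Likewise $J_0\le1+\log(1+\|x(0)\|)$. Consequently
\begin{equation}\label{eq:header}
\bE\bigl[e^{\eta J_k+\bar\theta\sigma_k}\mid\cF_k\bigr]=\bE\bigl[e^{\eta J_k}\mu(\bar\theta)^{J_k+1}\mid\cF_k\bigr]\le C_0,
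\end{equation}
where $C_0$ does not depend on $k,K,\gamma$ or $B$.

Put $X_k:=J_k+\bar\ell\Delta_k$. Given $\cF_k$, $x(t_k)$ and $\sigma_k$, the protocol starts from a good slot with a fixed message. For fixed $K$ there are finitely many protocols and messages, and each has $\bE_me^{\bar\theta\tau}<\infty$. So~\eqref{eq:update} and~\eqref{eq:header} give, in every round,
\begin{equation}\label{eq:crude}
-\log K\le F_{k+1}-F_k\le X_k,\qquad\bE\bigl[e^{\eta X_k+\delta\Delta_k}\mid\cF_k\bigr]\le C_1,
\end{equation}
where $C_1$ does not depend on $k$ or $B$.

Now write $\kappa=\kappa(q_k)$ and $\rho=\rho(q_k)=\eta\kappa_i/d_i$, and suppose that $F_k\ge B_0:=\log K+\gamma^{-1}\log d$. Since $\kappa_i\ge1/d$, we have $q_{k,i}\ge\log K\ge r_i$. The positive part in~\eqref{eq:update} therefore has no effect, and
\begin{equation}\label{eq:incr}
F_{k+1}-F_k\le\Phi+J_k+\bar\ell\sigma_k,\qquad\Phi:=F(q_k+\psi)-F(q_k),\quad\psi:=\tau_k\ell-r_i\mathbf 1_i .
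\end{equation}
We have $\Phi=\gamma^{-1}\log\sum_j\kappa_je^{\gamma\psi_j}$. Hence, by Hoeffding's lemma,
\begin{equation}\label{eq:lin}
\Phi\le\min\bigl\{\bar\ell\tau_k,\ \langle\kappa,\psi\rangle+\tfrac\gamma2\|\psi\|_\infty^2\bigr\},
\qquad\eta\langle\kappa,\psi\rangle\le\eta\langle\kappa,\ell\rangle\tau_k-\rho\log K+\eta\log3 .
\end{equation}
Give each eigenvalue in block $j$ the weight $\eta\kappa_j/(\rho d_j)$. These weights lie in $[0,1]$ and sum to $\eta/\rho$, so they are feasible in~\eqref{eq:Theta}. This yields the two bounds
\[
\eta\langle\kappa,\ell\rangle\le\Theta(\rho)+\eta\eps,\qquad\eta\langle\kappa,\ell\rangle\le\rho(h+d\eps).
\]

Case i) Fast protocol: By the first bound and~\eqref{eq:fast}, $\bE_me^{\eta\langle\kappa,\psi\rangle+\delta\tau}\to0$ as $K\to\infty$, uniformly in $\kappa$ and $m$.

Case ii) Economical protocol: By the second bound and $\rho\ge\eta/d$, for large $K$,
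\[
\bE_m\langle\kappa,\psi\rangle\le\log3-\frac1d\Bigl(1-\frac{h+d\eps}{h'}\Bigr)\log K,
\]
which tends to $-\infty$.

For fixed $K$, these bounds pass from $\langle\kappa,\psi\rangle$ to $\Phi$ when $\gamma$ is small. Indeed, \eqref{eq:lin} gives $\bE_m\Phi\le\bE_m\langle\kappa,\psi\rangle+O(\gamma)$ and, for every $s$,
\[
\bE_me^{\eta\Phi+\delta\tau}\le e^{\eta\gamma(\bar\ell s+\log K)^2/2}\,\bE_me^{\eta\langle\kappa,\psi\rangle+\delta\tau}+\bE_m\bigl[e^{\bar\theta\tau};\tau>s\bigr].
\]
The last term is uniformly small for large $s$, because only finitely many laws of $\tau$ occur.

By~\eqref{eq:header}, the contribution of $J_k$ and $\sigma_k$ to~\eqref{eq:incr} is bounded independently of $K$ and $\gamma$. We can therefore choose $K$ large, and then $\gamma$ small, so that for every $B\ge B_0$,
\begin{align}
\bE\bigl[e^{\eta(F_{k+1}-F_k)+\delta\Delta_k}\mid\cF_k\bigr]&\le e^{-\eta}&&\text{if }F_k>B,\label{eq:d1}\\
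\bE[F_{k+1}-F_k\mid\cF_k]&\le-1&&\text{if }F_k\ge B_0,\label{eq:d2}\\
\bE[\nu_k-P\Delta_k\mid\cF_k]&\le0&&\text{if }F_k\le B.\label{eq:d3}
\end{align}
Here~\eqref{eq:d1} comes from Case i). Inequality~\eqref{eq:d2} comes from Case ii) when $F_k\le B$, and from~\eqref{eq:d1} and Jensen's inequality when $F_k>B$. Inequality~\eqref{eq:d3} follows from~\eqref{eq:header} and the last claim of Proposition~\ref{prop:prot}\,b).

\textbf{Step V:} Stability and power. Put $V_k:=e^{\eta F_k}$. By~\eqref{eq:crude} and~\eqref{eq:d1},
\[
\bE[e^{\delta\Delta_k}V_{k+1}\mid\cF_k]\le e^{-\eta}V_k+C_1e^{\eta B}.
\]
Fix $t$ and let $a_k:=1\{t_k\le t\}e^{-\delta(t-t_k)}$. This variable is $\cF_k$-measurable and vanishes for $k>t$. Also $a_{k+1}\le a_ke^{\delta\Delta_k}$ and $\sum_ka_k\le(1-e^{-\delta})^{-1}$. The finite number $\Sigma_t:=\sum_k\bE[a_kV_k]$ thus satisfies
\[
\Sigma_t\le V_0+e^{-\eta}\Sigma_t+C_1e^{\eta B}/(1-e^{-\delta}),
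\]
and so it is bounded in $t$. On the event $t_k\le t<t_{k+1}$ we have $\|e(t)\|\le e^{F_k+X_k}(1+Z_k)$ and $a_ke^{\delta\Delta_k}\ge1$. By the independence of $Z_k$ and by~\eqref{eq:crude},
\[
\bE\|e(t)\|^\eta\le\sum_k\bE\bigl[a_kV_ke^{\eta X_k+\delta\Delta_k}(1+Z_k)^\eta\bigr]\le C_1\,\bE(1+Z_0)^\eta\ \Sigma_t .
\]
The policy is therefore stable for every $B\ge B_0$.

It remains to show that fast rounds are rare. The constants below do not depend on $B$. We use $e^s\le1+s+\frac12s^2e^{s^+}$ together with~\eqref{eq:crude} and~\eqref{eq:d2}. For a small $\zeta\in(0,\eta/2)$ they give $\bE[e^{\zeta(F_{k+1}-F_k)}\mid\cF_k]\le1-\zeta/2$ whenever $F_k\ge B_0$. Hence
\[
\bE e^{\zeta F_{k+1}}\le(1-\zeta/2)\,\bE e^{\zeta F_k}+C_1e^{\zeta B_0},
\]
and Markov's inequality gives $\sup_k\bP(F_k>B)\le Ce^{-\zeta B}$.

The slots $1,\ldots,n$ belong to rounds with $t_k<n$, and such rounds have $k<n$. In every round $\bE[\nu_k\mid\cF_k]\le\bE[\Delta_k\mid\cF_k]\le C$. So~\eqref{eq:d3} gives
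\[
\sum_{t\le n}\bE u(t)\le P\,\bE\sum_k1\{t_k<n\}\Delta_k+nCe^{-\zeta B}
\le P\bigl(n+\bE\max_{k<n}\Delta_k\bigr)+nCe^{-\zeta B}.
\]
By~\eqref{eq:crude} the expected maximum is $O(\log n)$. The average power is thus at most $P+Ce^{-\zeta B}$. Letting $B\to\infty$ and then $P\downarrow\Pi^\star(h)$ completes the proof.
\end{IEEEproof}

For a scalar source the critical gain is $e^{\cE(\eta)/\eta}$. For a sensor that transmits in every slot, the mean-square condition of You and Xie~\cite{YX} is $\bE|a|^{2T_\bN}<M^2$, that is, $|a|<a_1:=e^{\cE_1(2)/2}$. We now decide when silence improves on this. Put
\[
z:=e^{\cE_1(\rho)},\quad\chi:=zp_{00}^{1-\alpha},\quad V:=\frac{\chi p_{01}^\alpha}{1-zp_{00}},\quad
\varphi(b):=b^\alpha+V(1-b)^\alpha,\quad\omega_0:=\Bigl(\frac{p_{10}p_{01}}{p_{00}^2}\Bigr)^{1-\alpha}.
\]

\begin{corollary}\label{cor:always}
Let $d=1$ and $\rho=\eta$. The critical gain equals $e^{\cE_1(\eta)/\eta}$ if
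\begin{equation}\label{eq:test}
\chi^k\varphi(\cT^k(0))\ge V\quad\text{and}\quad\omega_0\chi^k\varphi(\cT^k(1))\ge M^\rho\qquad\text{for all }k\ge2,
\end{equation}
and it is strictly larger otherwise. In particular:
\renewcommand{\labelenumi}{\alph{enumi})}
\begin{enumerate}
\item For $\eta=2$ it is strictly larger whenever $a_1^3p_{00}<1$, and hence whenever $p_{00}\le M^{-3}$.
\item For a fixed channel and a fixed $\eta$, equality holds for all large $M$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
At $\theta=\cE_1(\rho)$, the convex function $G(\cdot,\rho,\theta)$ equals $1$ at the point mass on $\bN$. Its derivative there, toward the point mass on $S$, is $(1+\rho)(M^{-\rho}\Psi(S)-1)$, where
\[
\Psi(S):=\sum_tz^tW(t\mid\bN)^{1-\alpha}W(t\mid S)^\alpha .
\]
By P1, it follows that $\cE(\rho)=\cE_1(\rho)$ if and only if $\Psi(S)\ge\Psi(\bN)=M^\rho$ for every timetable $S$.

For $t\ge2$ we have $z^tW(t\mid\bN)^{1-\alpha}=\omega_0\chi^t$. Suppose that $t\in S$, and that the later elements of $S$ are exactly $t+k,t+k+1,\ldots$. By~\eqref{eq:W}, the terms of $\Psi(S)$ after $t$ sum to
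\[
\omega_0\chi^t\,\bP(T_S>t)^\alpha\ \chi^k\varphi(\cT^k(0)).
\]
For $k=1$ we have $\chi\varphi(p_{01})=V$. So the first family in~\eqref{eq:test} says that filling in the last gap between elements of a timetable never increases $\Psi$. Filling in all such gaps leaves a timetable $\{k,k+1,\ldots\}$. For $k\ge2$ it has $\Psi=\omega_0\chi^k\varphi(\cT^k(1))$. Thus~\eqref{eq:test} is sufficient. The timetables $\{1,k+1,k+2,\ldots\}$ and $\{k,k+1,\ldots\}$ show that it is necessary.

a) For $\rho=2$ we have $\chi=(a_1^3p_{00})^{2/3}$. If $\chi<1$, then~\eqref{eq:test} fails for large $k$. Also $a_1<M$, because $\mu(\theta)>e^\theta$ for $\theta>0$.

b) There is $\bar p>p_{00}$ such that $1-\cT^k(0)\ge\bar p^{\,k}$ and $1-\cT^k(1)\ge p_{10}\bar p^{\,k-1}$ for all $k\ge2$. Indeed, both inequalities are strict at $\bar p=p_{00}$, and their left sides have a positive limit. As $M\to\infty$ we have $z\uparrow1/p_{00}$, so eventually $\chi\bar p^{\,\alpha}\ge1+\eps$ for a fixed $\eps>0$. Since $\varphi(b)\ge V(1-b)^\alpha$, the first family holds. The left side of the second is at least
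\[
(1+\eps)\,\omega_0\chi p_{10}^\alpha V=(1+\eps)(M^\rho-zp_{11}),
\]
which exceeds $M^\rho$ for large $M$.
\end{IEEEproof}

Our last result evaluates the minimum power for weakly unstable sources. Let
\[
\pi:=\frac{p_{01}}{p_{01}+p_{10}},\qquad b^\star:=\max\{\pi,p_{01}\},\qquad N^\star:=1+\frac{1-\pi}{b^\star}.
\]
If $p_{11}\ge p_{01}$, then $N^\star=1/\pi$. Let $P^\star_{\rm csi}$ be the value of~\eqref{eq:problem} when the sensor, but not the estimator, is also told $c(t-1)$ before slot $t$.

\begin{corollary}\label{cor:weak}
Fix the channel, $M$, $d$ and $\eta$. As $h\downarrow0$,
\[
P^\star=(1+o(1))\frac{N^\star h}{\log(1/h)},\qquad
P^\star_{\rm csi}\le\frac{(1+o(1))\,h}{\max\{p_{01},p_{11}\}\log(1/h)} .
\]
In particular, $\liminf P^\star/P^\star_{\rm csi}\ge p_{11}/\pi$ if $p_{11}\ge p_{01}$.
\end{corollary}
\begin{IEEEproof}
On $[\eta/d,\eta]$ we have $\Theta\le\eta h$ and $\cE\ge\cE_1(\eta/d)>0$. So $P^\star=\Pi^\star(h)$ for small $h$. Since $\cT^k(0)=\pi(1-(p_{11}-p_{01})^k)$, we have $\sup_{k\ge1}\cT^k(0)=b^\star$. Also $\cT^k(1)\to\pi$. Fix a small $\eps>0$.

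\emph{Upper bound.} Take a timetable $S_0$ that begins with many attempts spaced $k$ slots apart, where $\cT^k(0)$ is close to $b^\star$. It can be chosen so that the shifted timetable $j+S_0$ makes at most $N^\star+\eps$ attempts on average, for all large $j$. Let $Q$ be the law of $j+S_0$ with $j$ uniform on $\{1,\ldots,n\}$. The variable $T-j$ has bounded mean, and hence bounded entropy. Therefore
\[
\bar T(Q)=n/2+O(1),\qquad I(Q)\ge\log n-O(1),\qquad\bar N(Q)\le N^\star+\eps+o(1).
\]
The choice $n=\lfloor(2-\eps)h^{-1}\log(1/h)\rfloor$ gives $R(Q)>h$ for small $h$. Letting $\eps\downarrow0$ in the resulting value of $\Pi(Q)$ gives the upper bound.

\emph{Lower bound.} After a failure, each further attempt in the cycle succeeds with conditional probability at most $b^\star$. For large $k$, every timetable therefore has $\bE[N_S\mid T_S>k]\ge N^\star-\eps$. Indeed, if $\min S\le k$, this conditional mean is at least $1+1/b^\star$. If $\min S>k$, it is at least $1+(1-\cT^{\min S}(1))/b^\star$.

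Let $R(Q)>h$ and $p:=\bP(T>k)$. Then $\bar N\ge\max\{1,p(N^\star-\eps)\}$, and
\[
I(Q)\le H(T)\le\log(2k)+p\bigl(1+\log(\bar T/p)\bigr).
\]
Put $s:=\Pi(Q)/(N^\star-\eps)\le1$, so that $p/\bar T\le s$. The function $s(1-\log s)$ increases on $(0,1]$. Hence
\[
h<R(Q)\le\Pi(Q)\log(2kM)+s(1-\log s).
\]
This forces $s\ge(1-o(1))h/\log(1/h)$, uniformly in $Q$.

\emph{Informed sensor.} Replace $j+S_0$ by the following rule. Stay silent for $j$ slots. In each of the next $n_0$ slots, try only if the previous state $i$ maximizes $p_{i1}$. After that, try in every slot. For large $n_0$ this rule makes at most $1/\max\{p_{01},p_{11}\}+\eps$ attempts on average, for every $j$. Proposition~\ref{prop:prot}\,b) and Steps III--V use a timetable of the economical protocol only as a rule for running a cycle, whose length has tail $O(p_{00}^t)$. They therefore apply to these rules, with the fast protocols unchanged. The computation in the upper bound now gives the claim.
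\end{IEEEproof}

\section{Conclusion}
For packets with $M\ge2$ symbols and error-free acknowledgments, we found when a Gaussian autoregressive source can be tracked with a bounded error moment over a hidden Gilbert-Elliott channel, and at what average power, apart from one boundary case. Stability is decided by rare periods of large error, during which energy can be spent freely. The minimum power is decided by typical periods, during which the Shannon rate suffices. The private channel belief of the sensor enters both answers only through the timetable channel~\eqref{eq:W}.

Three questions remain open. The first is the boundary case, in which $\Theta\le\cE$ with equality at some point. The second is $M=1$, where all information is carried by timing and plain cycles can no longer carry our control messages. The third is the size of the optimal error at a given power above $P^\star$, which we have only shown to be finite.

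\appendices
\section{Proof of Lemma~\ref{lem}}
\begin{IEEEproof}
P1) Suppose that $S$ contains every $t>n$. By~\eqref{eq:W}, $W(t\mid S)$ is a positive constant times $p_{00}^t$ for $t\ge n+2$. For $Q\in\cQ_n$, the series defining $G$ is therefore eventually geometric, with ratio $p_{00}e^\theta$. Its terms are continuous and convex in $Q$. All the claims follow.

P2) Mix $Q_0$ and $Q_1$ with weights proportional to $\xi/\bar T(Q_0)$ and $(1-\xi)/\bar T(Q_1)$. Then use the linearity of $\bar T$ and $\bar N$, and the concavity of $I$.

P3) Let $L:=W(T\mid S)^\alpha/f_Q(T)$. Since $1-\alpha\rho=\alpha$, we have $G(Q,\rho,\theta)=M^{-\rho}\bE[e^{\theta T}L^{-\rho}]$. If $G<1$, Jensen's inequality gives $\theta\bar T(Q)<\rho(\bE\log L+\log M)$. For each $t$ with $f_Q(t)>0$, the numbers $Q(S)W(t\mid S)^\alpha/f_Q(t)$ form a probability law on timetables. The relative entropy of the posterior of $S$ with respect to this law is nonnegative, and so $\bE\log L\le I(Q)$.

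P4) For $t\ge n+2$, the event $T_S=t$ requires $T_S>n$ and $c(n+1)=\cdots=c(t-1)=0$. Hence $W(t\mid S)\le\bP(T_S>n)p_{00}^{t-n-2}$. This also holds for $t=n+1$. Raise it to the power $\alpha$ and average over $S$.

P5) For $Q\in\cQ$, let $Q'\in\cQ_n$ be the law of $S\cup\{t>n\}$. Then $f_{Q'}(t)=f_Q(t)$ for $t\le n$, and $g_n(Q')=g_n(Q)$.

We begin with $\cE$. Let $\theta\in[\cE(\rho)/2,\cE(\rho))$, and choose $Q$ with $G(Q,\rho,\theta)<1$. Then $f_Q(t)\le Me^{-\alpha\theta t}$. The function $s^\alpha$ is subadditive, so
\[
g_n(Q)\le\sum_{t>n}f_Q(t)\le Ce^{-\alpha\theta n}.
\]
By P4 and $\theta<\theta_\infty$, for every $\eps>0$,
\[
G(Q',\rho,\theta-\eps)\le e^{-\eps}+Ce^{-\eps n}/\eps ,
\]
where $C$ does not depend on $Q$, $\theta$, $n$ or $\eps$. For $\eps=3(\log n)/n$ and large $n$, the right side is less than $1$. Now let $\theta\uparrow\cE(\rho)$.

We turn to $\Pi^\star$, and all error terms below are uniform in $Q$. Write $\bar T=\bar T(Q)$, and put
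\[
p:=\bP(T>n),\qquad m:=\bE[T\mid T>n],\qquad\xi:=\bE\min\{T,n\}/\bar T .
\]
Then $m>n$ and $p\le\bar T/m$. The law of $\min\{T,n+1\}$ given $S$ depends only on $S\cap[1,n]$. Hence
\[
I(Q)\le I(Q')+pH(T\mid T>n)\le I(Q')+\bar T\,\frac{1+\log m}{m}\le I(Q')+\bar T\,\frac{1+\log n}{n}.
\]
We also have $\xi\bar T\le\bar T(Q')\le\xi\bar T+Cp$ and $\bar N(Q')\le\bar N(Q)+Cp$. Every rate is at most $1+\log M$, because $I\le H(T)\le\bE T$. Dividing by $\bar T$, we get
\[
\xi R(Q')\ge R(Q)-O(\log n/n),\qquad\xi\Pi(Q')\le\Pi(Q)+O(1/n).
\]
The single timetable $\{t>n\}$ has power $O(1/n)$ and nonnegative rate. Combine it with $Q'$ by P2, giving $Q'$ the share $\xi$. The result is a law in $\cQ_n$ with rate at least $R(Q)-O(\log n/n)$ and power at most $\Pi(Q)+O(1/n)$.

Finally, if $\Pi^\star(h)$ is finite, fix $Q_0$ with $R(Q_0)>h$. It lies in $\cQ_n$ for large $n$. If $R(Q)>h$, a second use of P2, giving $Q_0$ a share $O(\log n/n)$, brings the rate back above $h$. The power increases by at most this share. Taking the infimum over $Q$ proves the claim.
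\end{IEEEproof}

\end{document}
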